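# A Square-Root Barrier for Certifying Robustness to Structural Interventions with Ordered Arithmetic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Lyle and Kwiatkowska bound the error of a decision rule under causal interventions by one pass over an arithmetic circuit that obeys certain ordering constraints. We show that, for structural interventions, robustness itself forces this circuit to be large. Consider a naive Bayes model with $n$ binary features whose probabilities are bounded away from 0 and 1, and let intervened features depend on all the remaining ones. Let $\sqrt n\ln^2 n\le K\le n/\ln^3 n$. Take *any* rule whose nominal false positive rate is at least inverse polynomial, and whose rate stays at most $1-1/n$ whenever $K$ features are intervened on. Then, for almost every set of $K$ features, every ordered circuit has size $\exp(\Omega(K/\sqrt{n\ln n}))$. For uniform features, rates in $[1/4,3/4]$, and circuits required for sets of all sizes, we determine the best achievable size: it is $\exp(\tilde\Theta(K^2/n))$.

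## 1 Introduction

A guarantee of robustness needs both a robust decision rule and a verifier that can handle that rule. Wang et al. [2021] proposed a verifier for distribution shifts described by causal interventions. It compiles the causal model and the rule into one arithmetic circuit, which it then evaluates in linear time. The circuit must branch on the context of an intervened variable before it branches on the variable itself. On their benchmarks, ordering constraints increased circuit size by a factor of at most about 100.

Some rules inevitably compile badly. A designer, however, is free to choose the rule, and may hope to find one that is both very robust and cheap to verify. Majority vote on $n$ fair features has small circuits in every order, but withstands interventions on only about $\sqrt n$ features. Other rules withstand $\Omega(n/\log^2 n)$. Can any rule substantially more robust than majority be verified efficiently in this way?

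We show that, on naive Bayes models with probabilities bounded away from 0 and 1, none can, unless its nominal false positive rate is superpolynomially small. Our main result (Theorem 1) says that robustness to $K\gg\sqrt n$ structurally intervened features forces exponential circuit size for almost every set of $K$ features. It holds for every admissible circuit, so no ordering heuristic avoids it. Our second result (Theorem 2) concerns fair features and roughly balanced rules. It gives the tradeoff between robustness and worst-case circuit size, up to logarithmic factors in the exponent.

#### Related Work

Wijk et al. [2022] extend the method of Wang et al. to credal networks and identify the relaxation that it solves. Neither paper gives a lower bound on circuit size. Exponential bounds for *particular* functions under prescribed orders are classical and are proved by counting subfunctions [Wegener, 2000]. We also count subfunctions, but obtain the count from robustness alone. We know of no earlier bound of this kind.

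Our robustness condition is a one-sided form of resilience in collective coin flipping [Ben-Or and Linial, 1985]. Kahn et al. [1988] showed that $O(n/\log n)$ variables can bias any balanced function. Ajtai and Linial [1993] constructed functions that resist $\Omega(n/\log^2 n)$ variables, and Meka [2017] and Ivanov and Viola [2024] gave explicit polynomial-size circuits for such functions. Our theorems bring the coalition size down to $\tilde O(\sqrt n)$ for balanced functions with polynomially many subfunctions on the relevant sets.

Square-root bounds are known when the adversary chooses *which* variables to corrupt adaptively [Lichtenstein et al., 1989; Goldwasser et al., 2015]. Here the set is fixed before any feature is drawn. Reshef and Vadhan [2013] prove limits on small-space extractors in a different model, where the corrupted bits cannot depend on the others.

We borrow two proof ideas. One is the simulation of a slightly biased source by a random set of corrupted bits, as in the tampering attacks of Austrin et al. [2014]. The other is the sequential coupling of Marton [1986].

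## 2 Background and Notation

#### Causal Model and Interventions

The network has a binary target $Y$, binary features $X_1,\dots,X_n$, and edges $Y\to X_i$. We assume $\Pr(Y=0)>0$ and write $\mu=\bigotimes_i\mu_i$ for the law of the features given $Y=0$. The same letter denotes its marginals. Throughout,
$$\mu_i(0),\mu_i(1)\ge\gamma$$
for a constant $\gamma>0$, on which implied constants may depend. The parameters for $Y=1$ are arbitrary.

A decision rule $F:\{0,1\}^n\to\{0,1\}$ adds a deterministic node $\hat Y=F(X)$. For $W\subseteq[n]$, let $\mathcal I_W$ be the structural intervention set in which each $X_i$ with $i\in W$ receives an arbitrary mechanism with context $\{Y\}\cup\{X_j:j\notin W\}$. The intervened features share their context and can therefore coordinate. Hence the largest probability of a false positive over $\mathcal I_W$ is
$$\texttt{IntRob}\big(\mathcal I_W,\{\hat Y=1,Y=0\}\big)=\Pr(Y=0)\,J(W),$$
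where
$$J(W)=\mu\{x:\ F(x')=1\text{ for some }x'\text{ that agrees with }x\text{ outside }W\}.$$
In particular, $J(\emptyset)$ is the *nominal* false positive rate.

**Definition 1 (Robust Rule).** $F$ is *$(K,\beta)$-robust* if $J(W)\le\beta$ for all $W$ with $|W|\le K$.

#### Arithmetic Circuits

The network polynomial is
$$\sum_{y,x}\lambda_{Y=y}\,\theta_y\,\lambda_{\hat Y=F(x)}\prod_i\lambda_{X_i=x_i}\,\theta_{x_i|y}.$$
An arithmetic circuit has indicators $\lambda$ and parameters $\theta$ at its leaves, and $+$ or $\times$ at its internal nodes. The *terms* of a node are the monomials obtained by expanding it. Its *scope* is the set of network variables whose indicators occur at or below it.

The next definition lists the properties of the circuits compiled by Wang et al. [2021, Section 4].

**Definition 2 (Admissible Circuit).** A circuit for the network polynomial is *admissible for $W$* if:

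1. the children of each $\times$-node have disjoint scopes;
2. each $+$-node has two children with equal scopes and *splits* a network variable, meaning that the terms of one child all contain its indicator for 0 and the terms of the other all contain its indicator for 1;
3. no node splitting a context variable is a descendant of a node splitting a feature in $W$.

We write $\operatorname{size}(F,W)$ for the least number of nodes in such a circuit.

## 3 The Cost of Verifying a Robust Rule

### 3.1 Subfunctions

Fixing the features outside $W$ turns $F$ into a *subfunction* $g:\{0,1\}^W\to\{0,1\}$. Let $N(W)$ be the number of distinct subfunctions. Admissible circuits may branch on $\hat Y$ early, decompose, and use different orders on different branches. Their size is nevertheless bounded below in terms of $N(W)$ (proof in Appendix A).

**Proposition 1.** $N(W)\le 2+4\operatorname{size}(F,W)^2$.

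### 3.2 Small Intervention Sets

The main theorem asks very little of the rule: interventions need only fail to make a false positive almost certain.

**Theorem 1.** *For every $\gamma>0$ there is $\delta>0$ such that the following holds for large $n$ in the model of Section 2. Let $\sqrt n\ln^2n\le K\le n/\ln^3n$ and put*
$$c=\frac{\delta K}{\sqrt{n\ln n}}.$$
*If $J(\emptyset)\ge e^{-c}$ and $F$ is $(K,1-1/n)$-robust, then*
$$N(W)>e^{c/2}\qquad\text{and}\qquad\operatorname{size}(F,W)\ge e^{c/5}$$
*for all but an $O(\sqrt{K/n}\,\ln n)=o(1)$ fraction of the sets $W$ of size $K$.*

The difficulty is that a typical subfunction of a robust rule may be constant, so the proof has to find rare ones. We enlarge $W$ by random blocks and track the sum of a small power of the probabilities of the nonzero subfunctions. This potential rises even when a subfunction separates into two very unequal parts.

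If the potential stalls, many assignments to a random block are interchangeable. A change to one feature can then be compensated by changes to a few others. We deduce that some distribution supported on accepted inputs can be sampled one feature at a time, with only a slight bias at most steps. A fixed set of at most $K$ features can supply these biases, which contradicts robustness. Appendix B gives the proof.

### 3.3 Arbitrary Intervention Sets

If the rule must compile for every intervention set, we can identify the exponent (proof in Appendix C).

**Theorem 2.** *Let $\mu$ be uniform, $n$ large, and $\sqrt n\ln^2n\le K\le n/\ln^3n$. Let $s^*$ be the minimum of $\max_{W\subseteq[n]}\operatorname{size}(F,W)$ over all $(K,3/4)$-robust rules with $J(\emptyset)\ge1/4$. Then*
$$\Omega\Big(\frac{K^2}{n\ln n}\Big)\le\ln s^*\le O\Big(\frac{K^2\ln^5n}{n}\Big).$$
*On the circuits that give the upper bound, the one-pass algorithm of Wang et al. returns the worst-case false positive probability exactly.*

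## 4 Case Study: Voting Rules

Three rules illustrate the hypotheses. In each case $\mu$ is uniform.

*Majority* is $(\Omega(\sqrt n),3/4)$-robust. A counter gives an admissible circuit of size $O(n^2)$ for every $W$. Theorem 1 is already superpolynomial at $K=\lceil\sqrt n\ln^2n\rceil$, so it locates the limit of polynomial size up to logarithmic factors.

*Recursive majority of three* is $(\Omega(n^{\log_32}),3/4)$-robust [Ben-Or and Linial, 1985]. Keeping one counter per level gives a topologically ordered circuit of size $O(n^2)$, which meets the ordering constraints of every parametric intervention set. For structural interventions, Theorem 1 gives size $\exp(\Omega(n^{0.13}))$. It gives the same bound for every other balanced rule that is equally robust.

*A high threshold*, which accepts when $\sum_ix_i\ge n/2+2K$, is $(K,e^{-2K^2/n})$-robust and has admissible circuits of size $O(n^2)$. Some lower bound on the nominal rate is therefore necessary. The one in Theorem 1 is automatic when the classes overlap. Indeed, suppose the feature law given $Y=1$ has relative entropy at most $c/2-\ln2$ from $\mu$. By data processing, every rule with true positive rate at least $1/2$ then has $J(\emptyset)\ge e^{-c}$.

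## 5 Conclusions

In the naive Bayes models studied here, polynomial-size ordered circuits cannot verify robustness to structural interventions much beyond $\sqrt n$ features, for any rule with a non-negligible nominal false positive rate. The obstacle is exact compilation, which must represent even very unlikely subfunctions. Our bounds do not apply to verifiers that soundly approximate the rule before compiling it.

One quantitative question remains. For sets of size exactly $K$, we place the optimal logarithm of the circuit size only between $\tilde\Omega(K/\sqrt n)$ and $\tilde O(K^2/n)$. The matching lower bound in Theorem 2 uses larger sets.

## A Proof of Proposition 1

Fix an admissible circuit. Let $u$ be an assignment outside $W$, with subfunction $g_u$, and let $y\in\{0,1\}$. For a node $t$, put $h_{t,y,u}(w)=1$ if some term of $t$ is consistent with $X=(w,u)$, $Y=0$ and $\hat Y=y$, and put $h_{t,y,u}(w)=0$ otherwise.

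At the root this function is $\mathbf 1[g_u=y]$. At a $\times$-node it is the conjunction of the children's functions. At a node splitting a variable outside $W$, it is the function of the consistent child. Thus $\mathbf 1[g_u=y]$ is a conjunction of *factors* $h_{t,y,u}$ on disjoint variables, where each $t$ is a leaf or splits a feature in $W$.

For such a node $t$, any two members of $\mathcal H_{t,y}=\{h_{t,y,u}\}_u$ are equal or have disjoint supports. To see this, note that no feature outside $W$ is split below $t$. Given $Y=0$ and $\hat Y=y$, each $w$ is therefore consistent with at most one term of $t$. That term fixes $u$ on the scope of $t$, and hence fixes $h_{t,y,u}$.

Next, a function $g$ and its complement cannot both be conjunctions of two nonconstant functions on disjoint variables. Otherwise we would have two bipartitions of the variables on which $g$ depends, and some pair of variables would be separated by both. Fix all other variables so that the two factors of $g$ become literals in this pair. Then $1-g$ has exactly three satisfying assignments on the pair, which is impossible for a conjunction of one-variable functions.

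So, for each nonconstant subfunction $g$, there is a $y$ such that $f=\mathbf 1[g=y]$ has a single nonconstant factor. Then $f\in\mathcal H_{t,y}$ for some $t$. Choose also a nonconstant factor $h\in\mathcal H_{t',1-y}$ of $1-f$, so that $0\ne1-h\le f$.

Suppose three distinct subfunctions share the triple $(y,t,t')$. Their functions $f$ have pairwise disjoint supports, and hence so do their nonzero functions $1-h$. The three functions $h$ are therefore distinct, so they too have pairwise disjoint supports. This is impossible, because at any point two of them agree.

There are thus at most $4\operatorname{size}(F,W)^2$ nonconstant subfunctions. ∎

## B Proof of Theorem 1

### B.1 Definitions

We write TV for total variation distance and KL for relative entropy in nats. Besides Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, we use two standard facts.

**(H)** If $Q$ is a law on $r$ coordinates, $\mu$ is a product law, and $U$ is a uniform $j$-subset of the coordinates, then $\mathbb E_U\mathrm{KL}(Q_U\|\mu_U)\le(j/r)\,\mathrm{KL}(Q\|\mu)$. This is the Han–Shearer inequality [Madiman and Tetali, 2010].

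**(S)** Let $A\subseteq A'$ be a uniformly random nested pair of subsets of an $m$-set, of sizes $j\le j'$. For real functions $f$ and $f'$,
$$\operatorname{Var}\mathbb E[f(A)\mid A']\le\tfrac j{j'}\operatorname{Var}f,\qquad\operatorname{Var}\mathbb E[f'(A')\mid A]\le\tfrac j{j'}\operatorname{Var}f'.$$
This holds because the squared second singular value of the normalized inclusion matrix is $\frac{j(m-j')}{j'(m-j)}$; see the account of the Johnson scheme in Godsil and Meagher [2016].

Set
$$\varepsilon=n^{-4},\qquad\alpha=\frac1{4\log_2n},\qquad b=\frac{6c}\alpha,\qquad\Lambda=\sqrt{n/\ln n}.$$
Then $\varepsilon^\alpha=1/2$. A *scale* is a number in $\{1,2,4,\dots\}$ that is at most $\Lambda$. Implied constants below do not depend on $\delta$. Since $c\ge\delta\ln^{3/2}n$, we may assume $c\ge1$, and hence $b\ge3\ln n$.

Fix $W$ and put $V=[n]\setminus W$. The *cell* $B_g\subseteq\{0,1\}^V$ of a subfunction $g$ is the set of assignments that produce $g$. For $L\subseteq V$ and $z\in\{0,1\}^L$, consider the section
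$$B_g^z=\{y\in\{0,1\}^{V\setminus L}:(z,y)\in B_g\}.$$
It is the disjoint union of the cells $B_G$ of those subfunctions $G$ on $W\cup L$ for which $G(\cdot,z)=g$.

**Definition 3 (Purity).** The assignment $z$ is *pure* for $g$ if $N(W\cup L)\le e^c$ and one of these cells has $\mu(B_G)\ge(1-\varepsilon)\mu(B_g^z)$. Its *label* $C(z)$ is then $G$. Other assignments are *impure* and have label $\bot$. Let $\iota_g(L)=\mu(C=\bot)$.

### B.2 Purity Yields an Attack

**Lemma 1.** *Let $\delta$ be small enough and $|W|\le K/2$. Let $g\not\equiv0$ be a subfunction on $W$ with $\mu(B_g)\ge e^{-b}$. Suppose that, for every scale $\ell$, a uniform $\ell$-subset $L\subseteq V$ satisfies $\mathbb E\,\iota_g(L)\le1/8$. Then $J(W\cup T)>1-1/n$ for some $T$ with $|T|\le K/2$.*

*Proof.* Write $B=B_g$, $\iota=\iota_g$ and $P=\mu(\cdot\mid B)$.

**Step 1: compensating for one feature.** Fix $L\subseteq V$ and $i\in L$, and put $U=L\setminus\{i\}$. For labels $G\ne\bot$ define
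$$m_G=\min_{v\in\{0,1\}}\mu(C=G\mid z_i=v),\qquad a(L,i)=\sum_Gm_G,$$
and let $d(L,i)=1-\iota(L)-a(L,i)$. Then $d(L,i)=\sum_G(\mu(C=G)-m_G)\ge0$. Writing $I$ for mutual information, Pinsker's inequality gives
$$d(L,i)\le\sum_v\mathrm{TV}\big(\mathrm{law}(C\mid z_i=v),\mathrm{law}(C)\big)\le\gamma^{-1}\sqrt{I(z_i;C)/2}.$$
The coordinates are independent, so $\sum_iI(z_i;C)\le H(C)\le\ln(e^c+1)\le2c$. Therefore
$$\sum_{i\in L}d(L,i)^2\le c/\gamma^2.\tag{1}$$

Define $\varphi_v:\{0,1\}^U\to[0,1]$ by
$$\varphi_v(u)=\frac{m_G}{\mu(C=G\mid z_i=v)}\quad\text{if }C(v,u)=G\ne\bot,$$
and by $\varphi_v(u)=0$ if $C(v,u)=\bot$. Both $\varphi_0$ and $\varphi_1$ have $\mu$-mean $a(L,i)$.

For $y\in\{0,1\}^{V\setminus L}$ let $h_v(y)=\mathbb E_{u\sim\mu}[\varphi_v(u)\mathbf 1_B(v,u,y)]$. Replacing each pure section by its dominant cell turns $h_v$ into $\sum_Gm_G\mathbf 1_{B_G}$, which does not depend on $v$. The replacement changes $h_v$ in $L^1(\mu)$ by at most $\varepsilon\mu(B\mid x_i=v)\le\varepsilon\mu(B)/\gamma$. Hence
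$$\mathbb E_\mu|h_0-h_1|\le2\varepsilon\mu(B)/\gamma.\tag{2}$$

**Step 2: choosing an order.** Order $V$ uniformly at random. Consider the position that has $r\ge1$ later elements. Let $i$ be its element and $R$ the set of later elements. Call a scale $\ell\le\sqrt r$ *good* for $i$ if
$$\mathbb E_U\,a(U\cup\{i\},i)\ge1/2,$$
where $U$ is a uniform $(\ell-1)$-subset of $R$.

Over the choice of the order and of $U$, the set $L=U\cup\{i\}$ is a uniform $\ell$-set, and $i$ is uniform in it. So $Z=\mathbb E_U\iota(L)$ has mean at most $1/8$. Apply (S) to $\{i\}\subseteq L$, and then, given $i$, to $U\subseteq R$. This gives
$$\operatorname{Var}Z=\operatorname{Var}\mathbb E[Z\mid i]+\mathbb E\operatorname{Var}(Z\mid i)\le\frac1\ell+\frac{\ell-1}r\le\frac2\ell.$$
Thus $\Pr(Z>1/4)\le128/\ell$. By (1) and Markov's inequality, $\Pr(\mathbb E_Ud(L,i)>1/4)\le16c/(\gamma^2\ell)$. So $\ell$ fails to be good with probability $O(c/\ell)$.

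Let $\ell_i$ be the least good scale, and set
$$p_i=\min\big\{1,\ 6\gamma^{-1}\sqrt{\ell_ib/r}\big\}.$$
Set $p_i=1$ if no scale is good or if $i$ is last. If $\ell_i=\ell>1$, then $\ell/2$ is not good. Summing over scales and using $b\ge c$, we get
$$\mathbb E\,p_i=O\Big(\sum_\ell\min\{1,c/\ell\}\sqrt{\ell b/r}+\frac c{\min\{\Lambda,\sqrt r\}}\Big)=O\Big(\sqrt{cb/r}+\frac c\Lambda\Big).$$
Summing over positions gives
$$\mathbb E\sum_ip_i=O\big(\sqrt{cbn}+cn/\Lambda\big)=O(c\sqrt{n\ln n})=O(\delta K).$$
For small $\delta$ we can therefore fix an order with $\sum_ip_i\le K/4$. The numbers $p_i$ are now fixed. In particular, they do not depend on feature values.

**Step 3: the biases are small.** Let $S$ be the set of elements before $i$. Draw $x\sim P$ and let $Q=P(\cdot\mid x_S)$. We claim that, with probability at least $1-2n^{-3}$,
$$Q(x_i=v)\ge(1-p_i)\mu_i(v)\qquad\text{for }v=0,1.\tag{3}$$
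This is trivial if $p_i=1$, so assume $p_i<1$. Put $q_v=Q(x_i=v)/\mu_i(v)$. For each $(\ell_i-1)$-subset $U\subseteq R$, use the functions from Step 1 to define
$$\Delta_U=q_0\,\mathbb E_Q[\varphi_0(x_U)\mid x_i=0]-q_1\,\mathbb E_Q[\varphi_1(x_U)\mid x_i=1]=\frac{\mathbb E_\mu[h_0-h_1\mid x_S]}{\mu(B\mid x_S)}.$$
A term with $q_v=0$ is read as zero.

The law of $x_S$ under $P$ has density $\mu(B\mid x_S)/\mu(B)$ with respect to $\mu$. So (2) gives $\mathbb E_P|\Delta_U|\le2\varepsilon/\gamma$. The same density is below $n^{-3}$ with $P$-probability at most $n^{-3}$. Hence, with probability at least $1-2n^{-3}$, both
$$\mathbb E_U|\Delta_U|\le\frac2{\gamma n}\qquad\text{and}\qquad\mathrm{KL}(Q\|\mu)=\ln\frac1{\mu(B\mid x_S)}\le b+3\ln n\le2b.$$

Fix such an $x_S$. Since each $\varphi_v$ takes values in $[0,1]$ and has $\mu$-mean $a(U\cup\{i\},i)$,
$$a(U\cup\{i\},i)\,|q_0-q_1|\le|\Delta_U|+\gamma^{-1}\sum_vQ(x_i=v)\,\mathrm{TV}(Q_{U\mid x_i=v},\mu_U).$$
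By Pinsker's inequality, (H) and the chain rule, the last sum has average at most $\sqrt{\ell_ib/r}$ over $U$. Because $\ell_i$ is good, averaging over $U$ yields
$$|q_0-q_1|\le\frac4{\gamma n}+\frac2\gamma\sqrt{\ell_ib/r}\le p_i.$$
Since $\max_vq_v\ge1$, this proves (3).

**Step 4: the intervention.** Put each $i\in V$ into $T$ independently with probability $p_i$, and independently draw $x\sim\mu$. We construct a string $y\in\{0,1\}^V$ in the chosen order.

At element $i$, abort if (3) fails for the prefix $y_S$. Otherwise, the conditional law of the next bit under $P$ has the form $(1-p_i)\mu_i+p_i\nu$ for some law $\nu$. Set $y_i=x_i$ if $i\notin T$, and draw $y_i$ from $\nu$ if $i\in T$.

The bit $x_i$ and the event $i\in T$ are independent of $y_S$. So $y$ follows $P$ until it aborts, and it aborts with probability at most $2n^{-2}$. If it does not abort, then $y\in B$ and $y$ agrees with $x$ outside $T$. Since $g\not\equiv0$, some assignment to $W$ completes $y$ to an accepted input. Therefore
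$$\mathbb E_T[1-J(W\cup T)]\le2n^{-2}.$$
By Markov's inequality, $1-J(W\cup T)\ge1/n$ has probability at most $2/n$, and $|T|>K/2$ has probability at most $1/2$. Some $T$ avoids both events. ∎

### B.3 Impurity Yields Growth

Define
$$\Phi(W)=\sum_{g\not\equiv0}\mu(B_g)^\alpha\le N(W),\qquad w(g)=\frac{\mu(B_g)^\alpha}{\Phi(W)}.$$
Let $P_{g,L}$ be the marginal of $\mu(\cdot\mid B_g)$ on $L$, and put
$$\bar\iota(L)=\sum_{g\not\equiv0}w(g)\,\iota_g(L),\qquad\kappa(L)=\sum_{g\not\equiv0}w(g)\,\mathrm{KL}(P_{g,L}\|\mu_L).$$

**Lemma 2.** *If $N(W\cup L)\le e^c$, then*
$$\ln\frac{\Phi(W\cup L)}{\Phi(W)}\ge\frac{\bar\iota(L)}5-2\sqrt{\kappa(L)}-\kappa(L).$$

*Proof.* Suppose $z$ is impure for $g$ and $B_g^z\ne\emptyset$. Then some union of its cells has relative measure $t\in[\varepsilon,1-\varepsilon]$. By subadditivity and concavity, the $\alpha$-th powers of the relative measures of its cells sum to at least
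$$t^\alpha+(1-t)^\alpha\ge\varepsilon^\alpha+(1-\varepsilon)^\alpha\ge5/4.$$
For any nonempty section, this sum is at least 1.

Put $\rho_g(z)=\mu(B_g^z)/\mu(B_g)$, the density of $P_{g,L}$. For fixed $z$, different nonzero $g$ have disjoint families of extensions $G$, all of them nonzero. Averaging over $z\sim\mu$ therefore gives
$$\frac{\Phi(W\cup L)}{\Phi(W)}\ge\sum_gw(g)\,\mathbb E_z\Big[\rho_g(z)^\alpha\big(1+\tfrac14\mathbf 1[z\text{ is impure for }g]\big)\Big].$$

We bound the right side in two ways. First, $\rho^\alpha\ge1-(1-\rho)_+$, and $\mathbb E_z(1-\rho_g)_+=\mathrm{TV}(P_{g,L},\mu_L)$. By Pinsker's inequality, the right side is at least
$$1+\bar\iota/4-\tfrac54\sqrt{\kappa/2}\ \ge\ (1+\bar\iota/4)(1-\sqrt\kappa).$$
If $\sqrt\kappa\le1/2$, taking logarithms proves the lemma.

Second, $\mathbb E_\mu\rho_g^\alpha=\mathbb E_{P_{g,L}}\rho_g^{\alpha-1}$. By Jensen's inequality, the right side is at least $e^{-\kappa}$. This proves the lemma when $\sqrt\kappa>1/2$. ∎

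The count $N$ is not monotone, so we need the following substitute.

**Lemma 3.** *For disjoint $D,D'\subseteq[n]\setminus W$, we have $N(W)\le N(W\cup D)\,N(W\cup D')$.*

*Proof.* Every subfunction on $W$ has the form $G(\cdot,z)$, where $G$ is a subfunction on $W\cup D$ and $z\in\{0,1\}^D$. Fix $G$ and one assignment $u$ that produces it. Each $G(\cdot,z)$ is then obtained from some subfunction on $W\cup D'$ by substituting the same values $u_{D'}$. So each $G$ contributes at most $N(W\cup D')$ functions. ∎

### B.4 Completing the Proof

Reveal a uniformly random permutation of $[n]$ in blocks, and let $W$ be the revealed prefix. Initially $W=\emptyset$ and $\Phi(W)=J(\emptyset)^\alpha\ge e^{-c}$. Put
$$\eta=\frac1{16\log_2n},\qquad M=\lceil40c/\eta\rceil.$$
We run at most $M$ rounds, each revealing a block whose length is a scale. We stop early if $N(W)>e^c$ or $\Phi(W)<e^{-2c}$. Since $M\Lambda=O(\delta K)$, a small $\delta$ ensures $|W|\le K/2$ throughout.

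Suppose the process has not stopped. Then
$$\sum_gw(g)\ln\frac1{\mu(B_g)}=\frac{H(w)-\ln\Phi(W)}\alpha\le\frac{3c}\alpha=\frac b2.\tag{4}$$
So subfunctions with $\mu(B_g)\ge e^{-b}$ carry at least half of the weight $w$. By robustness and Lemma 1, each of them has a scale at which $\mathbb E_L\iota_g(L)>1/8$. There are at most $\log_2n$ scales, so some scale satisfies $\mathbb E_L\bar\iota(L)\ge\eta$. Reveal a block $L$ of that length. By (H) and (4),
$$\mathbb E_L\kappa(L)\le\Lambda b/n=O(K/n).$$

Let $\bar\iota_t$ and $\kappa_t$ be the values in round $t$. After stopping, set them to 1 and 0 respectively. The Chernoff bound for adapted $[0,1]$-valued variables with conditional means at least $\eta$ gives
$$\sum_{t\le M}\bar\iota_t\ge\eta M/2\ge20c,$$
except with probability $e^{-\eta M/8}\le e^{-5c}\le1/n$. Markov's inequality gives
$$\sum_{t\le M}(2\sqrt{\kappa_t}+\kappa_t)\le c,$$
except with probability $O(M\sqrt{K/n}/c)=O(\sqrt{K/n}\,\ln n)$.

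Assume both inequalities hold. By Lemma 2, $\ln\Phi\ge-2c$ for as long as $N\le e^c$. If all $M$ rounds ended with $N\le e^c$, we would have $\ln\Phi\ge-c+4c-c=2c$, contradicting $\Phi\le N$. The process therefore reaches a prefix $W$ with $N(W)>e^c$.

Now condition only on the history up to such a stop. The next $K-|W|$ elements form a uniform subset $D$ of the complement of $W$. That complement contains $\lfloor n/K\rfloor$ disjoint sets of this size. By Lemma 3, at most one set in any such family has $N(W\cup D)\le e^{c/2}$. Averaging over families, this event has probability $O(K/n)$.

The first $K$ elements of the permutation form a uniform $K$-set, which proves the bound on $N$. The bound on circuit size follows from Proposition 1. ∎

## C Proof of Theorem 2

### C.1 Lower Bound

All bits in this appendix are uniform. Write $\operatorname{Inf}_i(f)=\Pr[f(x)\ne f(x\oplus e_i)]$.

**Lemma 4.** *Let $f$ be a Boolean function of at most $n$ bits with mean in $[1/4,3/4]$. Suppose that, for each set $L$, fixing the bits in $L$ produces at most $s$ distinct functions. Then*
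$$\tau:=\max_i\operatorname{Inf}_i(f)=\Omega\big(1/\sqrt{n\ln n\ln s}\big).$$

*Proof.* Fix $L$. Let $f_z$ be the restriction of $f$ by $z\in\{0,1\}^L$. Define the pseudometric $\operatorname{dist}(z,z')=\Pr[f_z\ne f_{z'}]$, and put $\sigma_i(z)=\operatorname{dist}(z,z\oplus e_i)$. Note that $\sigma_i(z)$ does not depend on $z_i$.

Draw $z'$ uniformly and let $C=f_{z'}$. Generate strings $z$ and $y$ one coordinate at a time. Given $C$ and the past, let $z_i$ be fair, and let $y_i$ have the law of $z'_i$ conditional on $C$ and $z'_{<i}=y_{<i}$. Couple the two bits so that they differ with probability
$$\beta_i=\big|\Pr(y_i=1\mid C,y_{<i})-1/2\big|.$$
Then $z$ is uniform and independent of $C$, while $y$ is uniform and $f_y=C$. By Pinsker's inequality and the chain rule, $\sum_i\mathbb E\beta_i^2\le H(C)\le\ln s$.

Each hybrid $(y_{<i},z_{\ge i})$ is uniform, and $z_{>i}$ is independent of everything generated through step $i$. The triangle inequality along the hybrids, followed by Cauchy–Schwarz, gives
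$$\mathbb E\operatorname{dist}(z,y)\le\sum_{i\in L}\mathbb E\big[\beta_i\,\sigma_i(y_{<i},z_{\ge i})\big]\le\Big(\ln s\sum_{i\in L}\mathbb E_z\sigma_i(z)^2\Big)^{1/2}.\tag{5}$$
The left side is the probability that resampling the bits in $L$ changes $f$.

Now put each coordinate into $L$ independently with probability $\rho=1/\ln n$. In terms of Fourier coefficients, the left side of (5) has mean
$$2\sum_A\big(1-(1-\rho)^{|A|}\big)\hat f(A)^2\ge2\rho\operatorname{Var}f\ge3\rho/8.$$
Let $\pi_i(x)=\mathbf 1[f(x)\ne f(x\oplus e_i)]$. The hypercontractive inequality $\sum_A\rho^{|A|}\hat h(A)^2\le\|h\|_{1+\rho}^2$ [O'Donnell, 2014] gives
$$\mathbb E_L\sum_{i\in L}\mathbb E_z\sigma_i(z)^2=\rho\sum_i\sum_A\rho^{|A|}\hat\pi_i(A)^2\le\rho n\,\tau^{2/(1+\rho)}.$$
The Poincaré inequality gives $\tau\ge3/(4n)$, so $\tau^{2/(1+\rho)}=O(\tau^2)$. Averaging (5) over $L$ now yields $\rho^2=O(\rho n\tau^2\ln s)$. ∎

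Let $F$ satisfy the conditions of Theorem 2, and put $s=\max_WN(W)$. For $|T|<K$, the function $F_T=\max_{x_T}F$ has mean $J(T)\in[1/4,3/4]$. Each restriction of $F_T$ is determined by the corresponding restriction of $F$, so Lemma 4 applies to it. Moreover,
$$J(T\cup\{i\})=J(T)+\tfrac12\operatorname{Inf}_i(F_T).$$
Adding a most influential feature $K$ times raises $J$ by $\Omega(K/\sqrt{n\ln n\ln s})$. This increase is at most $1/2$, so $\ln s=\Omega(K^2/(n\ln n))$. Proposition 1 gives the lower bound.

### C.2 Upper Bound

We use the following form of the Ajtai–Linial theorem [Meka, 2017, Theorem 1.2]. For large $m$ there is a function $f:\{0,1\}^m\to\{0,1\}$ with mean in $[0.4,0.6]$ such that, for every $A\subseteq[m]$, a uniform assignment outside $A$ leaves $f$ undetermined with probability $O(|A|\ln^2m/m)$.

Take $m=\lceil C_0K^2\ln^4n/n\rceil$ for a large constant $C_0$. Then $m=o(n)$. Let $t$ be the largest odd integer that is at most $n/m$. Define $F$ by applying $f$ to the majorities of $m$ disjoint blocks of $t$ features, ignoring any remaining features. Then $J(\emptyset)\ge0.4$.

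Fix $W$ with $|W|\le K$. If a block has $k$ features in $W$, its other features leave its majority undetermined with probability $O(k/\sqrt t)$. So the set $A$ of undetermined blocks has $\mathbb E|A|=O(K/\sqrt t)$. Given $A$, the other majorities are independent and, by symmetry, fair. Hence
$$J(W)\le0.6+O\Big(\frac{K\ln^2n}{\sqrt{nm}}\Big)\le\frac34$$
for large $C_0$.

Finally, let $W\subseteq[n]$ be arbitrary. Build a layered circuit that splits $Y$, then the features outside $W$, then the features in $W$. Each node records the value of $Y$ and the $m$ current block counts. Each branch is multiplied by the indicator and parameter of the chosen value, and the last layer supplies $\lambda_{\hat Y=F(x)}$. This circuit is admissible and has
$$O\big(n(t+1)^m\big)=\exp\big(O(K^2\ln^5n/n)\big)$$
nodes.

The one-pass algorithm sets the parameters of $W$ to 1 and replaces sums by maxima at nodes splitting $W$. On this circuit it returns
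$$\Pr(Y=0)\sum_u\mu(u)\max_wF(w,u)=\Pr(Y=0)\,J(W).\qquad∎$$
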